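\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\lstar}{\lambda^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{A Minimax Formula for Smallest Branch-and-Cut Trees of Two-Stage Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In abstract models of branch-and-cut, a branching has fixed gains, and one
equation determines how fast the smallest tree grows. We find the
corresponding law for actual mixed-integer programs made of $N$ small blocks
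that share a few variables $x$. Here the gains may vary from node to node and
depend on decisions in other blocks. Up to lower-order terms, the logarithm of
the size of a smallest tree proving a bound $Z$ is
\[
\sup_{\mu\ge0,\;x}\Big\{\mu Z+\sum_{j=1}^N\log\min_{T}
\sum_{c\text{ leaf of }T}e^{-\mu b_c(x)}\Big\},
\]
where $T$ ranges over the trees of block $j$ alone and $b_c(x)$ is the
relaxation value at leaf $c$. An explicit no-regret branching rule attains
this value. We deduce the exact growth rate of smallest trees for sampled
two-stage stochastic mixed-binary programs, and for solving $N$ copies of any
bounded mixed-binary program to optimality.

We then add cuts of cumulative strength $C_k\sim\gamma\log k$, charge time
$k^{a+o(1)}$ for a node below $k$ cuts, and determine the growth rate of the
minimal time. For binary variables with unequal gains and branching rate
$\lstar$, local cuts can be exponentially faster than root cuts if and only if
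$\gamma\lstar<a$. In the worst case, using only root cuts raises the time to
the power $(1+2a)/(1+a)$, and this exponent is sharp.

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 90C11, 90C15, 90C57
\end{abstract}

\section{Introduction}

A branch-and-cut solver certifies a bound by a tree, built from
branchings~\cite{land} and cutting planes~\cite{gomory}. The smallest such tree
is the benchmark for every rule that selects variables or cuts. Its size is
known for very few families of programs, even on the exponential scale.

Precise answers come mostly from abstract models. Le Bodic and
Nemhauser~\cite{lebodic} describe a variable by two fixed gains
$0<\ell\le r$. If the variable can be reused freely, the tree proving $Z$ grows
like $e^{\lstar Z}$, where
\begin{equation}\label{eq:lstar}
e^{-\lstar\ell}+e^{-\lstar r}=1;
\end{equation}
see also Kullmann~\cite{kullmann}. With several variables, each usable once per
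path, computing the smallest size is \#P-hard~\cite{lebodic,anderson}.
Kazachkov, Le Bodic, and Sankaranarayanan~\cite{kazachkov} add cuts and node
processing times to the single-variable model. Han and Kazachkov~\cite{han}
show, in an extension of it, that root cuts suffice when $\ell=r$, and they
bound the loss from using only root cuts when $\ell<r$. Our starting point is
the work of Jiang~\cite{jiang}. It shows that if $k$ cuts improve the bound by
$C_k\sim\gamma\log k$, then the size rate drops from $\lstar$ to
$\lstar/(1+\gamma\lstar)$. It also asks what happens with many variables, with
gains that vary across nodes, and with general time functions.

For actual programs, a standard way to obtain exponential bounds is to take
many copies of a small gadget~\cite{basu,shah,cheng}. Each such analysis uses
special features of its gadget. For example, Cheng and
Basu~\cite[Lemma~3.2]{cheng} give a condition under which $N$ copies need
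$2^{N+1}-1$ nodes. Smallest trees of general binary programs can be computed by
exponential-time dynamic programming~\cite{dey}. Two more distant results are
the upper bounds of Dey, Molinaro, and Xu~\cite{xu} for branch-and-price on
random two-stage packing programs, and the direct-sum theorem of Agarwal,
Ben-David, and Blais~\cite{agarwal} for randomized decision trees, which
determines the logarithm of the size up to an error-dependent factor. We know
of no earlier formula for the growth rate of smallest branch-and-bound trees
that applies to an arbitrary gadget.

We consider two-stage programs
\begin{equation}\label{eq:mip}
\min\Big\{\sum_{j=1}^N f_j(x,y_j):\ x\in X,\ (x,y_j)\in P_j,\
y_j\in\{0,1\}^n\times\R^{n'}\ \text{for all }j\Big\}.
\end{equation}
Here $X\subseteq[0,1]^d$ and the $P_j$ are polytopes. Each $f_j$ is affine and,
after adding a constant, nonnegative on $P_j$. The blocks $j$ are the scenarios
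of a stochastic program, and $d=0$ gives a direct sum of arbitrary bounded
mixed-binary programs. For a partial assignment $v$ of the binary variables of
block $j$, let $b_v(x)$ be the value of the linear relaxation of that block
given $v$ and $x$. This is a convex function of $x$.

Our arguments use only the following structure. Let $X\subseteq[0,1]^d$ be
nonempty, compact, and convex. A \emph{block} $j$ is a finite set of
\emph{states} with an initial state $o_j$. Each state $v$ has a lower
semicontinuous convex function $b_v:X\to[0,\infty]$ and finitely many
\emph{operations}. An operation replaces $v$ by one or more child states. Let
$\cT(v)$ be the set of trees that can be grown from $v$ by operations,
including the one-node tree, and let $\partial T$ denote the leaves of a tree
$T$. We assume that all these \emph{block trees} have at most $s$ nodes, where
$s\ge2$.

In \eqref{eq:mip}, branching on any unfixed binary variable gives
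$s\le2^{n+1}$. Finite menus of general disjunctions and cutting rounds within a
block are also covered. So is a variable $(\ell,r)$ of the abstract model that
can be used once per path. It is a block with $d=0$, initial value $0$, and one
operation whose children have values $\ell$ and $r$. We call an instance
\emph{$G$-regular} if every $b_v$ takes values in $[0,G]$ and is $G$-Lipschitz
in the maximum norm.

A \emph{tree} for the whole instance has nodes labeled by tuples
$\bv=(v_1,\dots,v_N)$ of states. Its root is $(o_1,\dots,o_N)$ unless stated
otherwise. Each inner node applies an operation to one coordinate, and the
blocks may be interleaved in any way. The \emph{bound} at a node is
\[
\min_{x\in X}\sum_{j=1}^N b_{v_j}(x),
\]
which for \eqref{eq:mip} is the value of the node's linear relaxation. A tree
\emph{proves} $Z$ if all its leaves have bound at least $Z$. Let $L(Z)$ be the
least number of leaves of such a tree. A path has at most $sN$ nodes, so leaf
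and node counts agree within a factor $sN$.

The gains of a branching now depend on the node, and through $x$ they depend on
all the other blocks. This leads to our question:

\begin{center}
\itshape
What replaces the rate $\lstar$ for an actual program, and which way of
branching and cutting attains it?
\end{center}

Section~\ref{sec:contrib} states the answer. Section~\ref{sec:lemmas} proves
two lemmas on weighted leaf counts. Section~\ref{sec:rate} derives the size of
smallest trees. Section~\ref{sec:cuts} treats cut schedules and processing
times, and Section~\ref{sec:end} lists what remains open.

\section{Contributions}\label{sec:contrib}

For $\mu\ge0$ and $x\in X$, with the convention $e^{-\mu\cdot\infty}=0$, define
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\psi_v(\mu,x)&=\min_{T\in\cT(v)}\sum_{c\in\partial T}e^{-\mu b_c(x)},\\
\Lambda(Z)&=\sup_{\mu\ge0,\,x\in X}
\Big\{\mu Z+\sum_{j=1}^N\log\psi_{o_j}(\mu,x)\Big\}.
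\end{aligned}
\end{equation}
Each $\psi_v$ is computed inside a single block. For a variable $(\ell,r)$ it
equals $\min\{1,e^{-\mu\ell}+e^{-\mu r}\}$, and $\lstar$ is the value of $\mu$
at which the minimizing tree changes.

First, our main result (Theorem~\ref{thm:main}) shows that $\Lambda(Z)$ is the
logarithm of the smallest tree size of every regular instance, up to an error
of order $\sqrt{(d+1)N}$ times logarithmic factors. The blocks may all be
different. This is a minimax statement. In \eqref{eq:Lambda} the block trees
are chosen after $\mu$ and $x$ are known, whereas a proof must be one tree that
works for all $x$. The tree is built by an explicit rule that visits each block
once along every path.

Second, Theorem~\ref{thm:limit} removes the regularity assumption for programs
\eqref{eq:mip} with independently sampled scenarios. It gives the exact growth
rate for every target below the optimal value. For $N$ copies of one program it
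also gives the rate of proving optimality. Corollary~\ref{cor:example} shows
that the adaptivity of our rule is needed. Strong branching was already known
to be exponentially suboptimal~\cite{dey}. Our example has two binary variables
per block and defeats all scores based on the two gains at once.

Third, Theorem~\ref{thm:time} determines the growth rate of the minimal time
under logarithmic cut schedules and polynomial node times, with and without
local cuts. For these schedules and time functions, and on the exponential
scale, it answers the three questions of~\cite{jiang} mentioned above together.
It also reveals a second logarithmic threshold
(Corollary~\ref{cor:threshold}). Harmonic cuts and linear node times are the
behavior observed experimentally in~\cite{kazachkov}. In that regime, the best
root-cut tree can need the optimal time raised to any power below $3/2$. The
difference from the model of~\cite{han} is that a variable can be branched on
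only once along a path.

The lower bound is a Kraft-type inequality, in the tradition
of~\cite{kullmann,jiang}. The upper bound borrows the idea of Blackwell
approachability~\cite{blackwell} and the exponential-weights
potential~\cite{cesa}. What we add is the reduction of tree size to such a
game, with code length as one of the payoffs, and an adaptive choice of the
next block that lets the game handle unequal blocks.

\section{Weighted leaf counts}\label{sec:lemmas}

The first lemma says that interleaving blocks does not help to minimize a leaf
weight of product form.

\begin{lemma}\label{lem:product}
Let $f$ assign a nonnegative number to every state, and put
$\hat f(v)=\min_{T\in\cT(v)}\sum_{c\in\partial T}f(c)$. Every tree $T$ with
root $\bv$ satisfies
\[
\sum_{\bc\in\partial T}\prod_{j}f(c_j)\ \ge\ \prod_j\hat f(v_j).
\]
In particular, $\log L(Z)\ge\Lambda(Z)$ for every instance and every $Z$.
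\end{lemma}

\begin{proof}
For any operation at a state $v$, the value $\hat f(v)$ is at most the sum of
$\hat f$ over the children. Hence the product of the values $\hat f$ at an
inner node of $T$ is at most the sum of these products at its children.
Iterating and using $\hat f\le f$ gives the inequality. Now take
$f(c)=e^{-\mu b_c(x)}$. If $T$ proves $Z$, each product on the left is at most
$e^{-\mu Z}$. So $|\partial T|\ge e^{\mu Z}\prod_j\psi_{o_j}(\mu,x)$.
\end{proof}

The second lemma is an approximate converse that holds for a whole convex
family of weights simultaneously. Let $\Theta$ be a convex subset of a real
vector space, and let $\alpha:\Theta\to[0,1]$ be affine. Let every state $c$
have a convex function $h_c:\Theta\to[-D,D]$. Put
\begin{equation}\label{eq:g}
g_j(\theta)=\min_{T\in\cT(o_j)}\ \max_{p}
\Big\{\alpha(\theta)H(p)-\sum_{c\in\partial T}p_c\,h_c(\theta)\Big\},
\end{equation}
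where $p$ ranges over probability distributions on $\partial T$ and $H$ is the
entropy. By the Gibbs variational formula, the inner maximum equals
$\alpha\log\sum_c e^{-h_c/\alpha}$ if $\alpha>0$. It equals $\max_c(-h_c)$ if
$\alpha=0$. Call a finite set $\Gamma\subseteq\Theta$ an \emph{$\eps$-net} if
for each $\theta\in\Theta$ there is $\theta'\in\Gamma$ with
$|\alpha(\theta)-\alpha(\theta')|\le\eps$ and
$|h_c(\theta)-h_c(\theta')|\le\eps$ for all $c$.

\begin{lemma}\label{lem:regret}
Let $\Gamma$ be an $\eps$-net with $|\Gamma|\ge2$. Put $\kappa=\log(s(N+1))$,
$J=2+\log N$, and
\[
E=(2D+\kappa)\sqrt{2JN\log|\Gamma|}+\eps JN(1+\kappa)+1.
\]
There are a tree and a positive probability distribution $p$ on its leaves such
that, for every leaf $\bc$ and every $\theta\in\Theta$,
\begin{equation}\label{eq:regret}
\alpha(\theta)\log\frac1{p(\bc)}-\sum_{j}h_{c_j}(\theta)
\ \le\ \max_{\theta'\in\Gamma}\sum_j g_j(\theta')+E .
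\end{equation}
\end{lemma}

\begin{proof}
We build the tree in $N$ rounds. In each round, every current leaf selects a
block not yet treated on its path. It attaches a tree of that block, possibly
the one-node tree, and divides its probability among the new leaves. Each new
leaf will receive a share of at least $e^{-\kappa}$.

Consider a current leaf with states $c_j$, probability $e^{-I}$, and set $U$ of
untreated blocks. For a parameter $\eta>0$, define
\[
F(\theta)=\alpha(\theta)I-\sum_{j\notin U}h_{c_j}(\theta)
+\sum_{j\in U}g_j(\theta),
\qquad
\Phi=\frac1\eta\log\sum_{\theta\in\Gamma}e^{\eta F(\theta)}.
\]
We have $I\le(N-|U|)\kappa$. By \eqref{eq:g}, moving from $\theta$ to its net
point changes each $g_j$ by at most $\eps(1+\log s)$. With
$\rho=\eps N(1+\kappa)$, it follows that
\begin{equation}\label{eq:net}
F(\theta)\le\Phi+\rho\qquad\text{for all }\theta\in\Theta.
\end{equation}

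\smallskip
\noindent\emph{Choice of the block.}
Let $\omega$ be the distribution on $\Gamma$ proportional to $e^{\eta F}$, and
let $\bar\theta\in\Theta$ be its mean. Then
$\Ex_\omega F=\Phi-H(\omega)/\eta\ge\Phi-\eta^{-1}\log|\Gamma|$. The function
$F-\sum_{j\in U}g_j$ is concave. Jensen's inequality and \eqref{eq:net}
therefore give
\[
\sum_{j\in U}\big(g_j(\bar\theta)-\Ex_\omega g_j\big)
\le F(\bar\theta)-\Ex_\omega F\le\rho+\eta^{-1}\log|\Gamma|.
\]
Select the block $j\in U$ with the smallest summand. It satisfies
\begin{equation}\label{eq:block}
g_j(\bar\theta)-\Ex_\omega g_j\le\frac{\rho+\eta^{-1}\log|\Gamma|}{|U|}.
\end{equation}

\smallskip
\noindent\emph{Choice of the block tree.}
Attach a tree $T$ that attains $g_j(\bar\theta)$, and write
$\bar\alpha=\alpha(\bar\theta)$. If $\bar\alpha>0$, let
$\tilde p_c=\exp(-(h_c(\bar\theta)+g_j(\bar\theta))/\bar\alpha)$, which is a
distribution on $\partial T$. If $\bar\alpha=0$, let $\tilde p$ be uniform.
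Give leaf $c$ the share
\[
e^{-I_c}=\frac{N\tilde p_c+1/|\partial T|}{N+1}.
\]
The shares sum to one, $0\le I_c\le\kappa$, and
$I_c\le\log(1/\tilde p_c)+1/N$. In both cases,
\begin{equation}\label{eq:code}
\bar\alpha I_c-h_c(\bar\theta)\le g_j(\bar\theta)+1/N
\qquad\text{for all }c\in\partial T.
\end{equation}

\smallskip
\noindent\emph{Change of the potential.}
Passing to the new leaf $c$ adds the function $\Delta=\alpha I_c-h_c-g_j$ to
$F$. Since $\alpha$ is affine and $h_c$ is convex, \eqref{eq:code} and
\eqref{eq:block} yield
\[
\Ex_\omega\Delta\le\bar\alpha I_c-h_c(\bar\theta)-\Ex_\omega g_j
\le\frac1N+\frac{\rho+\eta^{-1}\log|\Gamma|}{|U|}.
\]
Also $|\Delta|\le M:=2D+\kappa$, because $-D\le g_j\le D+\log s$. By
Hoeffding's lemma, the increase of $\Phi$ is
\[
\eta^{-1}\log\Ex_\omega e^{\eta\Delta}\le\Ex_\omega\Delta+\eta M^2/2.
\]
At the root, $\Phi\le\max_\Gamma\sum_jg_j+\eta^{-1}\log|\Gamma|$. Sum the
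increases over $|U|=N,\dots,1$, and apply \eqref{eq:net} at the final leaf. The
left side of \eqref{eq:regret} is then at most
\[
\max_\Gamma\sum_jg_j+J\big(\rho+\eta^{-1}\log|\Gamma|\big)+1+\eta NM^2/2 .
\]
The choice $\eta=M^{-1}\sqrt{2J\log|\Gamma|/N}$ gives the claim.
\end{proof}

\section{The branching rate of a two-stage program}\label{sec:rate}

Define
\[
q_j(x)=\max_{T\in\cT(o_j)}\min_{c\in\partial T}b_c(x),
\qquad Z^*=\min_{x\in X}\sum_jq_j(x).
\]
For \eqref{eq:mip}, $q_j(x)$ is the mixed-binary optimum of block $j$ given
$x$, and $Z^*$ is the optimal value. The definitions give
\begin{equation}\label{eq:psi-bounds}
e^{-\mu q_j(x)}\le\psi_{o_j}(\mu,x)\le\min\{1,\,s\,e^{-\mu q_j(x)}\}.
\end{equation}
For a regular instance, $\Lambda$ is thus a nondecreasing convex function. It
takes values in $[0,N\log s]$ for $Z\le Z^*$ and is infinite for $Z>Z^*$.

\begin{theorem}\label{thm:main}
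There is an absolute constant $K_0$ such that the following holds with
$E_N=K_0\sqrt{(d+1)N}\,\log^2(sN)$. For every $G$-regular instance and every
$0\le Z\le Z^*$,
\[
\log L(Z)\ge\Lambda(Z)
\qquad\text{and}\qquad
\log L(Z-GE_N)\le\Lambda(Z)+E_N .
\]
If moreover $Z\le Z^*-\delta GN$ for some $\delta\ge E_N/N$, then
\begin{equation}\label{eq:main}
\Lambda(Z)\le\log L(Z)\le\Lambda(Z)+\Big(1+\frac{\log s}{\delta}\Big)E_N .
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:product}. For the upper bound, scale so that
$G=1$. Then $0\le Z\le N$. Let
\[
\Theta=\{(\nu,\nu x):0\le\nu\le1,\ x\in X\},
\]
which is convex. Choose $X_0\subseteq X$ with $|X_0|\le N^d$ such that every
point of $X$ is within distance $1/N$ of $X_0$. Let $\Gamma$ consist of the
points of $\Theta$ with $x\in X_0$ and $\nu\in\{0,1/N,\dots,1\}$. For $\nu<1$
write $\mu=\nu/(1-\nu)$. Let $B$ be the maximum of
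$\mu Z+\sum_j\log\psi_{o_j}(\mu,x)$ over the points of $\Gamma$ with $\nu<1$.
Then $0\le B\le\Lambda(Z)\le N\log s$.

Apply Lemma~\ref{lem:regret} with
\[
\alpha=1-\nu,\qquad
h_c(\nu,\nu x)=\nu\Big(b_c(x)-\frac ZN\Big)+(1-\nu)\frac BN .
\]
The function $h_c$ is convex on $\Theta$, being the perspective of $b_c$ plus
an affine function. We may take $D=1+\log s$ and $\eps=(2+\log s)/N$. Since
$\log|\Gamma|\le(d+1)\log(N+1)$, we have $E\le E_N$ for a suitable $K_0$.

At a point of $\Gamma$ with $\nu<1$,
\[
\sum_jg_j=(1-\nu)\Big(\mu Z+\sum_j\log\psi_{o_j}(\mu,x)-B\Big)\le0.
\]
At a point with $\nu=1$, we have $\sum_jg_j=Z-\sum_jq_j(x)\le0$. So the right
side of \eqref{eq:regret} is at most $E_N$.

We now use \eqref{eq:regret} at the two ends of $\Theta$. At $\nu=0$ it says
that $p(\bc)\ge e^{-B-E_N}$ for every leaf. Hence the tree has at most
$e^{\Lambda(Z)+E_N}$ leaves. At $\nu=1$ it says that
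$\sum_jb_{c_j}(x)\ge Z-E_N$ for every leaf and every $x\in X$. Hence the tree
proves $Z-E_N$.

For \eqref{eq:main}, apply this to the target $Z+E_N\le Z^*$. By convexity,
\[
\Lambda(Z+E_N)-\Lambda(Z)\le\frac{E_N}{Z^*-Z}\,N\log s
\le\frac{E_N\log s}{\delta}.\qedhere
\]
\end{proof}

The proof describes a branching rule. Each path maintains a guess $(\mu,x)$,
and the next block receives the tree that is best for this guess. That tree is
found by dynamic programming over the states of the block. For fixed $d$, each
decision takes a number of real operations and evaluations of the $b_v$ that is
polynomial in $N$ and in the size of the blocks' state descriptions.

The theorem extends to the case where some coordinates of $x$ are binary and
may be branched on. One restricts $x$ to mixed-binary points in the definitions
of $\Lambda$ and $Z^*$. For the upper bound, branch on these coordinates first,
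at the cost of a factor $2^d$. For the lower bound, apply
Lemma~\ref{lem:product} to the part of the tree consistent with $x$.

In the general model, the loss of order $\sqrt N$ in the target cannot be
avoided. Let $X=[0,1]$ and $b_{o_j}=0$. For each $t\in\{0,1/N,\dots,1\}$, give
$o_j$ an operation with two terminal children of values $1\pm(x-t)$. Then
$Z^*\ge N-1/2$. Extend any tree so that every path treats all blocks, and
follow a random path, with independent uniform signs $\sigma_i$ and operations
$t_i$. The bound at its leaf is
$N+\min\{0,\sum_i\sigma_i\}-\sum_i\sigma_it_i$. This has expectation
$N-\frac12\Ex|\sum_i\sigma_i|=N-\Omega(\sqrt N)$.

We next drop regularity. In particular, nodes may now be infeasible for some or
all values of $x$.

\begin{theorem}\label{thm:limit}
Consider \eqref{eq:mip} with branching on the binary variables, where $X$ and
$n$ are fixed and the scenarios $(P_j,f_j)$ are independent and identically
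distributed. Suppose that $z^*=\inf_{x\in X}\Ex\,q_1(x)$ is finite, and put
\[
\bar\Lambda(z)=\sup_{\mu\ge0,\,x\in X}
\big\{\mu z+\Ex\log\psi_{o_1}(\mu,x)\big\}.
\]
\begin{enumerate}
\item For each $0\le z<z^*$, almost surely
$N^{-1}\log L(Nz)\to\bar\Lambda(z)$.
\item If all scenarios equal one fixed program, then the optimal value is
$Nz^*$, and
\[
\lim_{N\to\infty}L(Nz^*)^{1/N}=
\sup_{\mu\ge0,\,x\in X}\ \min_{T\in\cT(o_1)}\
\sum_{c\in\partial T}e^{\mu(z^*-b_c(x))}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, the lower bound follows from Lemma~\ref{lem:product} and the
strong law of large numbers, applied along a sequence of points $(\mu,x)$ that
approaches the supremum. Also $\bar\Lambda\ge0$, by \eqref{eq:psi-bounds} at
$\mu=0$ and a point $x$ with $\Ex\,q_1(x)<\infty$.

\smallskip
\noindent\emph{Part 1.}
We use the following consequence of compactness. If continuous functions $F_k$
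on a compact set decrease pointwise to $F$, then $\max F_k\to\sup F$.

Enumerate the affine functions with rational coefficients, starting with the
zero function. Let $b^k_v$ be the maximum of those among the first $k$ that lie
below $b_v$ on $X$. These functions define a $G_k$-regular instance, with $G_k$
not random. Since $b_v$ is convex and lower semicontinuous,
$b_v^k\uparrow b_v$. We mark all quantities of this instance by a superscript
$k$. Then $L\le L^k$, $q_j^k\uparrow q_j$, and
$\psi^k_v\downarrow\psi_v$ for $\mu>0$. By monotone convergence and the fact
above, $z_k^*:=\min_x\Ex\,q_1^k(x)$ increases to $z^*$.

Fix $k_0$ with $z^*_{k_0}>z$, put $M=2\log s/(z^*_{k_0}-z)$, and let
$k\ge k_0$. The functions $q_j^k$ on $X$ and $\log\psi^k_{o_j}$ on
$[0,M]\times X$ are bounded and Lipschitz with nonrandom constants. So the
strong law holds for them uniformly. In particular, $Z^{*k}/N\to z_k^*>z$
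almost surely, and \eqref{eq:main} applies with a fixed $\delta>0$. By
\eqref{eq:psi-bounds}, values $\mu>M$ do not contribute to $\Lambda^k(Nz)$ for
large $N$. Therefore, almost surely,
\[
\limsup_{N\to\infty}\frac{\log L(Nz)}N
\le\max_{[0,M]\times X}\big\{\mu z+\Ex\log\psi^k_{o_1}(\mu,x)\big\}.
\]
As $k\to\infty$, the function in braces decreases to
$\mu z+\Ex\log\psi_{o_1}(\mu,x)$ for $\mu>0$, and it equals $0$ for $\mu=0$.
Its maximum thus has limit at most $\bar\Lambda(z)$.

\smallskip
\noindent\emph{Part 2.}
The case $z^*=0$ is trivial, so let $z^*>0$. There are now finitely many
functions $b_v$, each polyhedral on its domain. Take the hyperplanes that
define $X$ and these domains, together with those on which two affine pieces of
some $b_v$ agree. Let $V$ be the set of vertices of this arrangement in $X$. If
$b_v$ is finite at a point, it is affine on the closure of the cell of that
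point. Hence every sum of functions $b_v$ attains its minimum over $X$ on $V$.
Choose $\delta>0$ such that $b_v(x)<z^*$ implies $b_v(x)\le z^*-\delta$, for
all states $v$ and all $x\in V$.

Let $0<\eps\le z^*$, and take a leaf $\bv$ of a smallest tree proving
$N(z^*-\eps)$. For each $x\in V$, mark $\lceil\eps N/\delta\rceil$ blocks with
$b_{v_j}(x)<z^*$, or all such blocks if there are fewer. Branch on all
remaining binary variables of the marked blocks. No block value decreases, and
a fully branched block has value at least $z^*$ everywhere. So at each new leaf
and each $x\in V$, either the sum has increased by at least $\eps N$, or all
its terms are at least $z^*$. The new tree therefore proves $Nz^*$, and
\[
L(Nz^*)\le2^{n|V|\lceil\eps N/\delta\rceil}\,L\big(N(z^*-\eps)\big).
\]
Apply Part 1, use $\bar\Lambda(z^*-\eps)\le\bar\Lambda(z^*)$, and let
$\eps\downarrow0$.
\end{proof}

For the disjoint triangles of~\cite{basu}, Part 2 returns the known base
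$\sup_\mu\min\{e^{\mu/2},2\}=2$. In general the best block tree changes with
$\mu$, and then it may be necessary to treat the same block differently on
different paths. The next corollary gives an instance.

\begin{corollary}\label{cor:example}
Consider $N$ independent copies of the program that minimizes $y_0\in[0,6]$
over $y_1,y_2\in\{0,1\}$ subject to
\[
y_0\ge\max\{1-2y_1,\ 6(2y_1-1),\ 2(1-2y_2),\ 3(2y_2-1)\}.
\]
Optimality can be proved with $1.683^{N+o(N)}$ leaves. If the variable to be
branched on first in each block is fixed in advance, at least $1.686^N$ leaves
are needed. The latter bound applies to strong branching with any score that is
a function of the two gains, with ties broken by a fixed order.
\end{corollary}

\begin{proof}
The root value of a block is $0$. Branching on $y_1$ gives values $(1,6)$, and
branching on $y_2$ gives $(2,3)$. Fixing both variables gives the larger of the
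two values, so $z^*=2$. With $t=e^{-\mu}$, the sums
$\sum_ce^{\mu(2-b_c)}$ are
\[
t^{-2},\qquad t^{-1}+t^4,\qquad 1+t+t^4,\qquad 1+t
\]
for, respectively, no branching, $y_1$ alone, $y_1$ followed by $y_2$ below
$y_1=0$, and $y_2$ alone. Any further branching only adds terms.

The minimum of these sums is at most $1.683$. To see this, use the fourth for
$t\le0.683$, the first for $t\ge0.78$, and the convexity of the second in
between. Theorem~\ref{thm:limit} gives the first claim.

For the second, delete from each initial state the operation that is not
allowed. The product of the values of $e^{2\mu}\psi_{o_j}$ at $t=5/8$ and at
$t=3/4$ exceeds $2.89$ if $y_1$ comes first. It equals $91/32$ if $y_2$ comes
first. Multiplying the two resulting bounds of Lemma~\ref{lem:product} shows
that there are at least $(91/32)^{N/2}>1.686^N$ leaves. Finally, the gains in
an untouched block are the same at all nodes, so a score of the stated kind
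fixes the first variable of that block.
\end{proof}

\section{A logarithmic threshold for local cuts}\label{sec:cuts}

We now add the cut schedules of~\cite{jiang} and the time functions
of~\cite{kazachkov}. Any node may apply a \emph{scheduled cut}, which has one
child with the same tuple of states. At a node with $k$ scheduled cuts above
it, the bound is increased by $C_k$ and the processing time is $w(k)$. Both
sequences are nondecreasing, with $C_0=0$ and $w(0)=1$. We assume that
\[
C_k/\log k\to\gamma\in(0,\infty),\qquad
\log w(k)/\log k\to a\in[0,\infty).
\]
Tree size has $a=0$, and linear node time has $a=1$. The time of a tree is the
sum of its node times. Let $\tau(Z)$ be the least time of a tree proving $Z$.
Let $\tau_\rt(Z)$ be the least time when all scheduled cuts precede all block
operations.

Throughout this section, instances are $G$-regular and $0\le Z\le\zeta N$. The
data $d,s,G,\zeta,C,w$ are fixed, and all $o(N)$ terms are uniform over
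instances and targets. Cuts alone prove $Z$ in time $e^{O(N)}$, so only cut
counts $k\le e^{O(N)}$ matter. For these,
\begin{equation}\label{eq:uniform}
C_k=\gamma\log(k+1)+o(N),\qquad \log w(k)=a\log(k+1)+o(N).
\end{equation}

The point $(\mu,x)$ of \eqref{eq:Lambda} is now replaced by a measure. Let
$\Pi$ be the convex set of finitely supported nonnegative measures $\pi$ on
$[0,\infty)\times X$ with
\[
\int d\pi\le1,\qquad\int(1+\gamma\mu)\,d\pi\le1+a.
\]
For a state $c$, put
$h_c(\pi)=-\int\big(\mu Z/N+\log\psi_c(\mu,x)\big)\,d\pi$. Define
\[
R_\rt=\sup_{\pi\in\Pi}\sum_j\big(-h_{o_j}(\pi)\big),\qquad
R_\loc=\sup_{\pi\in\Pi}\sum_j\log\min_{T\in\cT(o_j)}
\sum_{c\in\partial T}e^{-h_c(\pi)} .
\]

\begin{theorem}\label{thm:time}
We have $\log\tau_\rt(Z)=R_\rt+o(N)$ and $\log\tau(Z)=R_\loc+o(N)$. The second
rate is attained by trees in which the scheduled cuts on each path are
consecutive.
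\end{theorem}

\begin{proof}
For a tuple $\bv$, let $\Lambda_\bv$ be the function \eqref{eq:Lambda} with
$v_j$ in place of $o_j$. Put
\[
R(\bv)=\inf_{u\ge0}\max\big\{(1+a)u,\ au+\Lambda_\bv(Z-\gamma u)\big\}\ge0.
\]
The two terms account for a run of $e^u$ cuts and for the tree below it. For
fixed $u$, their maximum is the supremum, over finitely supported nonnegative
measures $\pi$ of mass at most one, of
\[
-\sum_jh_{v_j}(\pi)+u\Big(1+a-\int(1+\gamma\mu)\,d\pi\Big).
\]
This is the Lagrangian for the second constraint of $\Pi$. That constraint is
strict at $\pi=0$, and the objective is at most $(1+a)Z/\gamma$ on $\Pi$. By
Lagrangian duality, the infimum over $u$ is attained, and
\begin{equation}\label{eq:dual}
R(\bv)=\sup_{\pi\in\Pi}\sum_j\big(-h_{v_j}(\pi)\big)=O(N).
\end{equation}
At the initial tuple this value is $R_\rt$.

\smallskip
\noindent\emph{Upper bound with root cuts.}
Let $u=O(N)$ attain $R(\bv)$. Then $\Lambda_\bv(Z-\gamma u)$ is finite.
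Theorem~\ref{thm:main} gives a tree with root $\bv$ that proves
$Z-\gamma u-o(N)$ and has at most $e^{R(\bv)-au+o(N)}$ nodes. If $Z<\gamma u$,
the one-node tree serves. Fix $\eps>0$ and put $\lceil e^{u+\eps N}\rceil$
scheduled cuts in front of this tree. By \eqref{eq:uniform}, for large $N$ the
result proves $Z$ in time $e^{R(\bv)+(1+a)\eps N+o(N)}$. Since $\eps$ is
arbitrary, $Z$ can be proved from any $\bv$, with all cuts first, in time
$e^{R(\bv)+o(N)}$.

\smallskip
\noindent\emph{Upper bound with local cuts.}
We apply Lemma~\ref{lem:regret} with $\Theta=\Pi$, $\alpha\equiv1$, and the
linear functions $h_c$. To construct a net, put $\nu=\mu/(1+\mu)$. Then
$-h_c(\pi)$ is the integral of
\[
\frac{\nu Z}{N}+\min_{T\in\cT(c)}\max_p
\Big\{(1-\nu)H(p)-\nu\sum_{c'\in\partial T}p_{c'}b_{c'}(x)\Big\}
\]
against the measure $(1+\mu)\pi$. This measure has mass $O(1)$. The integrand
is $O(1)$ and is $O(1)$-Lipschitz in $(\nu,x)$. Thus $D=O(1)$.

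Divide $[0,1]^{d+1}$ into cells of side $1/m$, and record the mass of each cell
to within $m^{-d-2}$. Keeping one $\pi$ for each record that occurs gives an
$O(1/m)$-net with $\log|\Gamma|=O(m^{d+1}\log m)$. For
$m=\lceil N^{1/(d+3)}\rceil$ we get $E=o(N)$. By \eqref{eq:regret} and
\eqref{eq:dual}, there is a tree $T$ without scheduled cuts whose leaves
satisfy $e^{R(\bv)}\le p(\bv)e^{R_\loc+o(N)}$. Hence
\[
\sum_{\bv\in\partial T}e^{R(\bv)}\le e^{R_\loc+o(N)}.
\]
Attach to each leaf the tree from the previous step. As $T$ has at most
$sN|\partial T|$ nodes and $R\ge0$, the total time is at most
$e^{R_\loc+o(N)}$.

\smallskip
\noindent\emph{Lower bounds.}
Take any tree that proves $Z$ in time $t=e^{O(N)}$. Merge every scheduled-cut
node with its child, and call the resulting tree $T$. A node $\bv$ of $T$
represents a possibly empty run of cuts followed by one further node. Let
$k(\bv)$ be the number of scheduled cuts above that last node. Let $t(\bv)$ be
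the total time of the original nodes represented by $\bv$ and its descendants.

Call $\bv$ \emph{settled} if $k(\bc)+1\le2(k(\bv)+1)$ for all leaves $\bc$ in
its subtree. Every leaf is settled. Truncate each path of $T$ at its first
settled node, and call the result $T'$. For $\bv\in\partial T'$, let $\bv^+$ be
its parent, or $\bv$ itself if it is the root. We claim that
\begin{equation}\label{eq:charge}
t(\bv^+)\ge e^{R(\bv)-o(N)}.
\end{equation}

Since $\bv$ is settled, \eqref{eq:uniform} provides a nonnegative
$u=\log(k(\bv)+1)+o(N)$ with $C_{k(\bc)}\le\gamma u$ at all leaves $\bc$ of its
subtree. The block operations of this subtree thus prove $Z-\gamma u$. By
Lemma~\ref{lem:product}, it has at least $e^{\Lambda_\bv(Z-\gamma u)}$ leaves.
Each takes time at least $w(k(\bv))$, so
\[
t(\bv^+)\ge e^{au+\Lambda_\bv(Z-\gamma u)-o(N)}.
\]
Next, let $k^*\ge k(\bv)$ be the largest cut count in the subtree of $\bv^+$.
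Either $\bv^+$ is the root, or it is not settled and
$k(\bv^+)\le\lfloor k^*/2\rfloor$. In both cases $t(\bv^+)$ includes nodes with
every cut count from $\lfloor k^*/2\rfloor$ to $k^*$. So
\[
t(\bv^+)\ge\tfrac12(k^*+1)\,w(\lfloor k^*/2\rfloor)\ge e^{(1+a)u-o(N)}.
\]
These two estimates prove \eqref{eq:charge}.

If all cuts are at the root, then the root is settled, and \eqref{eq:charge}
gives $t\ge e^{R_\rt-o(N)}$. In general, a node serves as $\bv^+$ for at most
$s$ nodes $\bv$, and a path of $T$ has at most $sN$ nodes. Thus
$\sum_{\bv\in\partial T'}t(\bv^+)\le s^2Nt$. By \eqref{eq:charge},
\eqref{eq:dual}, and Lemma~\ref{lem:product}, every $\pi\in\Pi$ satisfies
\[
e^{o(N)}\,t\ \ge\sum_{\bv\in\partial T'}\prod_je^{-h_{v_j}(\pi)}
\ \ge\ \prod_j\min_{T_j\in\cT(o_j)}\sum_{c\in\partial T_j}e^{-h_c(\pi)}.
\]
Taking the supremum over $\pi$ completes the proof.
\end{proof}

We first identify a case in which root cuts suffice. Write
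$A(\mu,x)=\mu Z+\sum_j\log\psi_{o_j}(\mu,x)$.

\begin{corollary}\label{cor:root}
Suppose that $\psi_{o_j}(\mu,x)=e^{-\mu b_{o_j}(x)}$ for all $j$, all $x$, and
all $\mu\le a/\gamma$. This always holds if $a=0$. Then
\[
R_\loc=R_\rt=\sup_{\mu\ge a/\gamma,\ x\in X}\
\frac{1+a}{1+\gamma\mu}\,\max\{A(\mu,x),0\}.
\]
\end{corollary}

\begin{proof}
Taking one-node block trees shows $R_\loc\le R_\rt=\sup_\pi\int A\,d\pi$. By
assumption, $A$ is linear in $\mu$ on $[0,a/\gamma]$. Move each atom of $\pi$
with $\mu<a/\gamma$ to $a/\gamma$, and multiply its mass by $\gamma\mu/a$. This
preserves $\int A\,d\pi$ and membership in $\Pi$. The second constraint of
$\Pi$ then bounds $R_\rt$ by the stated supremum.

Conversely, take a single atom at $(\mu,x)$ of mass
$\sigma=(1+a)/(1+\gamma\mu)\le1$. Every $T\in\cT(o_j)$ has
$\sum_c\psi_c^\sigma\ge(\sum_c\psi_c)^\sigma\ge\psi_{o_j}^\sigma$. So
$R_\loc\ge\sigma A(\mu,x)$. The measure $\pi=0$ gives $R_\loc\ge0$.
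\end{proof}

Take $a=0$ and $N=\lceil Z/\ell\rceil$ variables $(\ell,r)$. Then
$A(\mu)=\mu Z$ for $\mu\le\lstar$ and $A(\mu)\le\lstar Z$ for larger $\mu$. The
corollary returns $\lstar Z/(1+\gamma\lstar)$, the size rate found by
Jiang~\cite{jiang}. Once node times grow, the reduction to root cuts used there
can fail by an exponential factor.

\begin{corollary}\label{cor:threshold}
Consider $N$ variables with gains $0<\ell<r$, each usable once per path, and
let $\lstar$ be given by \eqref{eq:lstar}.
\begin{enumerate}
\item If $\gamma\lstar\ge a$, then $\tau_\rt(Z)\le e^{o(N)}\tau(Z)$ for all
$0\le Z\le\zeta N$.
\item If $\gamma\lstar<a$, then $\tau_\rt(Z)\ge e^{\Omega(N)}\tau(Z)$ for
$Z=(\ell+y)N$ and every fixed $0<y<\gamma\lstar\ell$.
\end{enumerate}
Moreover, for arbitrary regular blocks,
\begin{equation}\label{eq:power}
\log\tau_\rt(Z)\le\frac{1+2a}{1+a}\,\log\tau(Z)+o(N).
\end{equation}
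For $a>0$, the instances in Part 2 show that no smaller coefficient is valid
for all $\gamma$.
\end{corollary}

\begin{proof}
Here $\psi_{o_j}(\mu)=\min\{1,e^{-\mu\ell}+e^{-\mu r}\}$. It equals $1$ for
$\mu\le\lstar$, so Part 1 follows from Corollary~\ref{cor:root}.

For Part 2, note that $-\mu\ell\le\log\psi_{o_j}(\mu)\le(\lstar-\mu)\ell$. Let
$\pi$ have mass $1-\eps$ at $\lstar$, and mass $\eps$ at the point that makes
$\int\mu\,d\pi=a/\gamma$. Then $\pi\in\Pi$, and letting $\eps\downarrow0$ gives
\begin{equation}\label{eq:rootlow}
R_\rt/N\ge\lstar\ell+ay/\gamma .
\end{equation}
Now let $\pi\in\Pi$ be arbitrary, with mass $\sigma$ and $m=\int\mu\,d\pi$.
Evaluating the two trees of a block gives
\begin{equation}\label{eq:locup}
\frac{R_\loc}N\le
\max_{\substack{0\le\sigma\le1,\ m\ge0\\ \sigma+\gamma m\le1+a}}
\Big(my+\min\big\{\sigma\lstar\ell,\ \log(1+e^{-m(r-\ell)})\big\}\Big).
\end{equation}
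Since $0<y<\gamma\lstar\ell$, the linear function $my+\sigma\lstar\ell$ has the
unique maximizer $(\sigma,m)=(1,a/\gamma)$ on this polygon. Its value there is
the right side of \eqref{eq:rootlow}. At that point $m>\lstar$, so
\[
\log(1+e^{-m(r-\ell)})<\log(1+e^{-\lstar(r-\ell)})=\lstar\ell .
\]
By compactness, the right side of \eqref{eq:locup} is strictly smaller than
that of \eqref{eq:rootlow}. Theorem~\ref{thm:time} gives Part 2.

To prove \eqref{eq:power}, let $k$ be the largest number of scheduled cuts on a
path of a minimal-time tree. That path shows $\tau\ge(k+1)^{1+a}e^{-o(N)}$.
Delete all scheduled cuts and place $k$ of them at the root. The new tree
proves $Z$ in time at most $w(k)(k+\tau)\le\tau^{1+a/(1+a)}e^{o(N)}$.

For sharpness, take $y=\gamma\lstar\ell/(1+a)$. Then \eqref{eq:rootlow} reads
$R_\rt/N\ge\lstar\ell\,(1+2a)/(1+a)$. In \eqref{eq:locup}, the points with
$m\le\lstar$ contribute at most $\lstar(\ell+y)$. On the interval
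$[\lstar,(1+a)/\gamma]$, the function $my+\log(1+e^{-m(r-\ell)})$ is convex, so
it is largest at an endpoint. Hence
\[
R_\loc/N\le\lstar\ell+
\max\big\{\lstar y,\ \log(1+e^{-(1+a)(r-\ell)/\gamma})\big\},
\]
which tends to $\lstar\ell$ as $\gamma\downarrow0$.
\end{proof}

The mechanism in Part 2 is that only paths with unusually few right branches
need cuts, while root cuts slow down every node. The separation does not depend
on the target being out of reach of pure branching. Add $KN$ variables with
gains $(y/K,y/K)$, so that branching alone proves $Z$. This does not increase
$\tau$. The new blocks have $\psi=1$ for $\mu\le(K\log2)/y$. So for a large
constant $K$, the lower bound on $\tau_\rt$ given by a fixed measure $\pi$ is
unchanged.

\section{Concluding remarks}\label{sec:end}

The rate $\lstar$ of the abstract model is a special case of a law for actual
programs. When a program consists of many small blocks with few shared
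variables, the smallest tree is governed by the single-block quantities
$\psi_v(\mu,x)$, and a no-regret rule attains the resulting rate. A second
application of the same rule decides where to cut.

These results measure trees whose operations act on one block at a time. They
do not bound the running time of decomposition methods, and cuts that involve
many blocks enter only through the abstract schedule $C_k$. The error factors
are subexponential, and we do not know when they can be made polynomial. It
would also be interesting to treat blocks that are coupled by constraints
rather than by variables. The bound at a node is then a maximum over Lagrange
multipliers, and the convexity used in Lemma~\ref{lem:regret} is lost.

\end{document}
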